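\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\A}{\mathbb A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\trdeg}{\operatorname{trdeg}}

\begin{document}

\title[Entropy approximations and the characteristic]
{Entropy approximations and the characteristic of algebraic matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{05B35 (Primary); 94A15, 14G17, 12F15 (Secondary)}
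\keywords{Algebraic matroids; Entropic polymatroids;
Characteristic-dependent inequalities; Inseparable extensions;
Method of multiplicities; Network coding.}

\begin{abstract}
For a prime $\ell$, the projective plane over $\F_\ell$ is an
algebraic matroid only in characteristic $\ell$. We prove that this
obstruction survives approximation when the degree of the
representing variety is at most exponential in its dimension. More
precisely, let $V$ be an irreducible variety of degree $\delta$ over
an algebraically closed field of characteristic different from
$\ell$, with a block of coordinates for each point of the plane. If
the dimensions of the projections of $V$ differ by at most $D$ from
$N$ times the rank function of the plane, then
$N\le CD+\eta\ln\delta$ for every $\eta>0$, where $C$ depends only on
$\ell$ and $\eta$.

We also show that a family of polynomials over $\F_q$ of degree at
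most $d$ and transcendence degree $r$, evaluated at a uniformly random
point, has entropy between $r\ln(q/d)$ and $r\ln(qd)$. No hypothesis
on $q$ is needed.

As a consequence, there is a fixed index coding problem whose optimal
rate cannot be approached by polynomial encoders of any bounded degree
$d$. This holds for every block length and in every characteristic,
provided that the field is large enough in terms of $d$.
\end{abstract}
\maketitle

\section{Introduction}

Algebraic matroids describe the algebraic dependencies among finitely
many elements of a field extension. By a theorem of Mat\'u\v{s}
\cite{Matus24}, their rank functions are limits of normalized entropy
functions. Matera \cite{Matera25} made this effective for matroids
represented by polynomials over a finite field. If the associated
variety $V$ has degree $\delta$ and $q>(5\delta^{7/3}+1)^2$, then the
uniform distribution on $V(\F_q)$ approximates the rank function with
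an explicit error, whose main term is a multiple of $\ln\delta/\ln q$.

Varieties are thus a source of random variables with prescribed
entropies, as required in secret sharing and network coding. This
raises the converse question of which rank functions can be
approximated in this way. In the applications each random variable is
a long block of field elements, and errors that are small compared
with the block length are irrelevant. One therefore needs obstructions
to \emph{approximate} algebraic representations.

The basic obstruction to an exact representation is the
characteristic. The projective plane over $\F_\ell$ is algebraic only
in characteristic $\ell$ (see Lindstr\"om \cite{Lindstrom85} and Evans
and Hrushovski \cite{EvHr91}). Khazaei \cite{Khazaei26} studies
rigidity of this kind for exact representations by blocks. For linear
representations the obstruction tolerates errors, as expressed by the
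characteristic-dependent rank inequalities of \cite{BlKlLu11,DoFrZe15},
and it is the reason why linear network codes are insufficient
\cite{DoFrZe05}. These inequalities cannot be transferred in general
to transcendence degrees. For instance, the monomials
$X,Y,Z,XY,XZ,YZ,XYZ$ represent the non-Fano matroid in characteristic
$2$, where it has no approximate linear representation.

The purpose of this paper is to prove a characteristic-dependent
inequality for algebraic representations. Let $\cP_\ell$ be the set of
points of the projective plane over $\F_\ell$, and let $\rho$ be its
rank function. Our main result is the following.

\begin{theorem}\label{th: main}
For every prime $\ell$ and every $\eta>0$ there is a constant
$C=C(\ell,\eta)\ge1$ with the following property. Let
$V\subset\prod_{v\in\cP_\ell}\A^{n_v}$ be an irreducible variety of
degree $\delta$ over an algebraically closed field of characteristic
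different from $\ell$. For $\cA\subset\cP_\ell$, let $r(\cA)$ be the
dimension of the projection of $V$ to the factors indexed by $\cA$. If
$N,D\ge0$ are real numbers such that
\begin{equation}\label{eq: approximate representation}
|r(\cA)-N\rho(\cA)|\le D\quad\text{for all }\cA\subset\cP_\ell,
\end{equation}
then
$$N\le C\,D+\eta\ln\delta.$$
\end{theorem}

It is essential that $\eta$ is arbitrary. If
$\delta\le\Delta^{\dim V}$ for some $\Delta>1$, the choice
$\eta:=1/(6\ln\Delta)$ gives $D\ge\varepsilon N$, where
$\varepsilon>0$ depends only on $\ell$ and $\Delta$. This applies to
every variety parametrized by polynomials of degree at most $\Delta$.
In characteristic $p$, passing to a tangent space gives only a
coefficient of order $1/\ln p$ in place of $\eta$ (Remark
\ref{rem: jacobian}), which says nothing unless $p$ is large compared
with $\Delta$. For $D=0$, letting $\eta$ tend to $0$ recovers the exact
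obstruction for blocks of any size, without the group configuration
theorem.

To apply Theorem \ref{th: main} to entropies, we need an approximation
theorem that remains valid when the field is fixed and the block
length grows. The uniform distribution on $V(\F_q)$ does not have this
property (Example \ref{ex: uniform distribution}). Our second result
shows that the distribution induced by a polynomial parametrization
does.

\begin{theorem}\label{th: entropy}
Let $(f_i)_{i\in\cE}$ be a finite family of polynomials of
$\F_q[X_1,\ldots,X_s]$ of degree at most $d$, where $d\ge1$, and let
$r$ be the rank function of their algebraic matroid. Let $x$ be
uniformly distributed in $\F_q^s$ and put
$h_f(\cA):=H(f_i(x):i\in\cA)/\ln q$. Then
$$|h_f(\cA)-r(\cA)|\le r(\cA)\,\frac{\ln d}{\ln q}
\quad\text{for all }\cA\subset\cE.$$
\end{theorem}

Equality can occur for every value of the rank. Dvir, Gabizon and
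Wigderson \cite{DvGaWi09} related rank and entropy in large
characteristic, by means of the Jacobian matrix. The estimates in
arbitrary characteristic of \cite{GuSaSi18,GuVoJaZu23,Matera25}
require, in general, a field of size exponential in the rank. Theorem
\ref{th: entropy} gives relative error at most $\varepsilon$ as soon
as $q\ge d^{1/\varepsilon}$.

Together, the two theorems extend the insufficiency of linear coding
to polynomial coding over large fields. We use the index coding
problem attached to a matroid (see \cite{BlKlLu11}). There is a
message $z_v\in\F_q^N$ for each of the $20$ points $v$ of the disjoint
union of $\cP_2$ and $\cP_3$. A \emph{code of length $M$} is a map
$c:\F_q^{20N}\to\F_q^M$ such that $z_{v_3}$ is a function of $c(z)$,
$z_{v_1}$ and $z_{v_2}$ whenever $v_1,v_2,v_3$ are distinct collinear
points of one of the planes. The decoding functions are arbitrary.

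\begin{theorem}\label{th: coding}
For every $q$ and $N\ge1$, the least length of a code lies between
$14N$ and $14N+20$. On the other hand, for every $d$ there exist
$\varepsilon>0$ and $q_0$ such that, for all $q\ge q_0$ and all
$N\ge1$, every code given by polynomials of degree at most $d$ has
length $M>(14+\varepsilon)N$.
\end{theorem}

The proof of Theorem \ref{th: main} has two steps. First we glue
copies of $V$ into an approximate representation of $\F_\ell^k$, for
large $k$. The loss of dimension is controlled by Krull's theorem, and
this step is an algebraic counterpart of the study of partially
associative operations in \cite{GoLo20}. Then we find a
three-dimensional subquotient of $\F_\ell^k$ in which inseparability
is negligible. By a theorem of Lupanov \cite{Lupanov56}, a change of
basis of $\F_\ell^k$ takes $o(k^2)$ additions, and each addition
creates a controlled amount of inseparability. An averaging argument
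spreads this total over a number of terms of order $k^2$. The
averaging is a form of correlation rounding \cite{RaTa12}, and
conditioning on linear combinations to reduce mutual information is
also central in \cite{GoGrMaTa25}. The idea of removing inseparability
before linearizing an algebraic matroid appears in
\cite{Lindstrom85,BoDrPe18}.

The paper is organized as follows. Section \ref{section: preliminaries}
collects notation and basic facts. Section \ref{section: structure}
contains the gluing construction, and Section \ref{section: main}
completes the proof of Theorem \ref{th: main}. Theorems
\ref{th: entropy} and \ref{th: coding} are proved in Section
\ref{section: entropy}.

\section{Preliminaries}
\label{section: preliminaries}

\subsection{Entropy and polymatroids}
We write $H$ for Shannon entropy, with natural logarithms. A
\emph{polymatroid} on a finite set is a monotone submodular set
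function $h$ with $h(\emptyset)=0$. We put
$h(\cA\mid\cB):=h(\cA\cup\cB)-h(\cB)$.

\subsection{Matroids and algebraic representations}
Let $\K$ be an algebraically closed field and let
$V\subset\prod_{i\in\cE}\A^{n_i}$ be an irreducible variety over $\K$.
A point $x=(x_i)_{i\in\cE}$ with coordinates in an extension of $\K$
is \emph{generic} if the polynomials over $\K$ that vanish at $x$ are
exactly those that vanish on $V$. For $\cA\subset\cE$, let $V_\cA$ be
the Zariski closure of the corresponding projection of $V$. Then
$x_\cA:=(x_i)_{i\in\cA}$ is a generic point of $V_\cA$, and
$$r(\cA):=\dim V_\cA=\trdeg_\K\K(x_\cA)$$
is a polymatroid. Powers of tuples are taken coordinatewise.

We fix a prime $\ell$ and write $\cP:=\cP_\ell$. Each point of $\cP$
is identified with a nonzero linear form on $\F_\ell^3$ that
represents it. We choose the representatives so that they include the
coordinate forms $e_1,e_2,e_3$ and the form $e_1-e_2$. For an
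$\F_\ell$-vector space $G$, each $v\in\cP$ defines a linear map
$v:G^3\to G$. A \emph{base} of $\cP$ is a triple of noncollinear
points. We call $V$ an \emph{$(N,D)$-representation} if $\cE=\cP$ and
\eqref{eq: approximate representation} holds.

\subsection{Algebraic geometry}
We use the following standard facts. By Krull's theorem, imposing $c$
equations that vanish at a point of a variety lowers the local
dimension at that point by at most $c$. Linear projections do not
increase the degree, and an irreducible component of the zero set of
$c$ polynomials of degree at most $d$ has degree at most $d^c$
\cite{Heintz83}. If $V$ is the closure of the image of a map given by
polynomials of degree at most $d$, then
\begin{equation}\label{eq: degree of image}
\deg V\le d^{\dim V}
\end{equation}
(see, e.g., \cite[Lemma 3.3]{Matera25}). Finally, an affine variety
$V$ over $\overline{\F}_q$ satisfies \cite[Lemma 2.1]{CaMa06}
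\begin{equation}\label{eq: rational points}
|V(\F_q)|\le q^{\dim V}\deg V .
\end{equation}

In the next two lemmas, $V$ is irreducible of degree $\delta$, $\zeta$
is a generic point of $V$, and $\cA\subset\cB\subset\cE$. Among the
coordinates of $\zeta_\cA$ we choose a transcendence basis $y$ of
$\K(\zeta_\cA)$. We complete it to a transcendence basis of
$\K(\zeta_\cB)$ by a tuple $y'$ of $r(\cB)-r(\cA)$ coordinates of
$\zeta_\cB$.

\begin{lemma}\label{lemma: degree}
If $\K$ has characteristic $p>0$, then for every integer $w\ge0$,
$$[\K(\zeta_\cB):\K(\zeta_\cA,\zeta_\cB^{p^w})]\le
\delta\,p^{w(r(\cB)-r(\cA))}.$$
\end{lemma}
\begin{proof}
Suppose that $n$ elements of $\K[\zeta_\cB]$, of degree at most $c$,
are linearly independent over $\K(y,y')$. Multiplying them by
monomials in $y,y'$, we see that the affine Hilbert function of
$V_\cB$ at $T+c$ is at least $n\binom{T+r(\cB)}{r(\cB)}$ for all $T$.
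Hence $n\le\deg V_\cB\le\delta$, so
$[\K(\zeta_\cB):\K(y,y')]\le\delta$. The lemma follows because
$\K(\zeta_\cA,\zeta_\cB^{p^w})$ contains $\K(y,(y')^{p^w})$.
\end{proof}

\begin{lemma}\label{lemma: diagonal}
Over an algebraically closed field containing $\K(\zeta)$, let
$$W:=\{(x,x')\in V_\cB\times V_\cB:x_\cA=x'_\cA\}.$$
In a neighborhood of $(\zeta_\cB,\zeta_\cB)$ in $W$, the set
$\{x=x'\}$ is the zero set of $r(\cB)-r(\cA)$ regular functions.
\end{lemma}
\begin{proof}
Impose that $x$ and $x'$ agree in the coordinates $y'$. Let $X$ be any
coordinate of $V_\cB$. Some power $X^{p^e}$, or $X$ itself in
characteristic zero, is separable over $\K(y,y')$. Call this power
$T$. There is a polynomial $Q(y,y',T)$ that vanishes on $V_\cB$ and
satisfies $\partial Q/\partial T\ne0$ at $\zeta_\cB$. Subtracting its
values at $x$ and $x'$ gives
$(T(x)-T(x'))\,Q_1(x,x')=0$, where $Q_1$ is a polynomial with
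$Q_1(\zeta_\cB,\zeta_\cB)\ne0$. Wherever $Q_1\neq0$ we have
$T(x)=T(x')$, and hence $X(x)=X(x')$.
\end{proof}

\subsection{Inseparable extensions}
\label{subsec: inseparable}
We refer to \cite[\S\S25--26]{Matsumura86} for the following facts.
Let $E$ be a finitely generated extension, of transcendence degree
$m$, of a perfect field $\LL$ of characteristic $p>0$. Then
$[E:E^p]=p^m$, and the space of differentials
$\Omega_E:=\Omega_{E/\LL}$ has dimension $m$. We have $da=0$ if and
only if $a\in E^p$. For $\LL\subset F\subset E$, the cokernel
$\Omega_{E/F}$ of $\Omega_F\otimes_FE\to\Omega_E$ has dimension
$\log_p[E:FE^p]$.

The Frobenius map preserves degrees, and taking the compositum with
$F$ does not increase them. Therefore
\begin{equation}\label{eq: tower}
[FE^{p^{j+1}}:FE^{p^{j+2}}]\le[FE^{p^{j}}:FE^{p^{j+1}}]
\quad\text{for all }j\ge0.
\end{equation}

\section{On the structure of approximate representations}
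\label{section: structure}

In this section we show that copies of an $(N,D)$-representation can
be glued according to the addition table of a finite
$\F_\ell$-vector space, with a loss of dimension proportional to $D$.
The characteristic of $\K$ is arbitrary until Corollary
\ref{coro: linear}.

\subsection{Closed diagrams}
A \emph{diagram} consists of disjoint sets $Y_v$ for $v\in\cP$, a set
$R\subset\prod_vY_v$ of \emph{rows}, and a distinguished row $o$. A
morphism of diagrams is a family of maps $Y_v\to Y_v'$ that preserves
rows and the distinguished row. A diagram is \emph{closed} if it
satisfies the following conditions.
\begin{enumerate}
\item[(D1)] If $\{v_1,v_2,v_3\}$ is a base, then every element of
$Y_{v_1}\times Y_{v_2}\times Y_{v_3}$ extends to a row.
\item[(D2)] If $v_1,v_2,v_3$ are distinct and collinear, then two rows
that agree at $v_1$ and $v_2$ also agree at $v_3$.
\end{enumerate}
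An $\F_\ell$-vector space $G$ gives a closed diagram $\cD(G)$. Each
$Y_v$ is a copy of $G$, the rows are $(v(g))_{v\in\cP}$ for
$g\in G^3$, and $o$ corresponds to $g=0$.

Finite closed diagrams are representations by partitions in the sense
of \cite{Matus99}. The next lemma is a coordinatization argument of
the classical kind used there. We give the proof because we need it
for infinite diagrams.

\begin{lemma}\label{lemma: closed}
Every closed diagram is isomorphic to $\cD(G)$ for some
$\F_\ell$-vector space $G$.
\end{lemma}
\begin{proof}
By (D2), the entries of a row at a base $\{v_1,v_2,v_3\}$ determine
its entries on the line $v_1v_2$, and then on every line through
$v_3$. Thus they determine the row. We identify $R$ with
$Y_{e_1}\times Y_{e_2}\times Y_{e_3}$ and write $\pi_v:R\to Y_v$ for
the projections. If the $i$th coefficient of $v$ is zero, then $\pi_v$
does not depend on its $i$th argument. Otherwise, by (D1) and the
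preceding remark, $\pi_v$ is bijective in that argument.

Write $\pi_{ij}$ for $\pi_{e_i-e_j}$, regarded as a function of two
arguments. Identify $Y_{e_2}$ and $Y_{e_3}$ with $Y:=Y_{e_1}$ in such
a way that $\pi_{12}$ and $\pi_{13}$ take on every row $(x,x,x)$ the
same values as on $o$. By (D2), so does $\pi_{23}$. Applying (D2) to
the rows $(x,y,y)$, and then to the rows $(x,x,y)$, shows that
$\pi_{12}$, $\pi_{13}$ and $\pi_{23}$ have the same fibers in $Y^2$.

These fibers are graphs of permutations of $Y$, and one of them is the
identity. The permutations are closed under composition, by (D2)
applied to the rows $(x,\sigma x,\tau\sigma x)$. Each pair lies on
exactly one graph, so they form a group $G$ acting simply transitively
on $Y$. We may thus assume that $Y=G$, that $o=(1,1,1)$, and that
$\pi_{ij}(x,y)$ has the same fibers as $yx^{-1}$.

The point $v=e_1+e_2-e_3$ is collinear with $e_1$ and $e_2-e_3$, and
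also with $e_2$ and $e_1-e_3$. Hence $\pi_v$ is invariant under the
substitutions $(x,y,z)\mapsto(x,yg,zg)$ and
$(x,y,z)\mapsto(xg',y,zg')$. Their commutator fixes $x$ and $y$, and
multiplies $z$ by a commutator of $g$ and $g'$. Since $\pi_v$ is
injective in $z$, the group $G$ is abelian. From now on we write it
additively.

For $v\in\cP$, let $\Sigma_v$ be the group of those $c\in\mathbb Z^3$
such that $\pi_v$ is invariant under translation by
$(c_1g,c_2g,c_3g)$ for all $g\in G$. Call $c$ \emph{good} if it is
nonzero modulo $\ell$ and belongs to $\Sigma_v$ for every $v$ with
$v(c)=0$. By (D2), it suffices to check this for two such points $v$.
Using the points $e_i$ and $e_i-e_j$, we see that the nonzero vectors
of $\{0,1\}^3$ are good, as are their negatives.

Suppose that $c=a+b=a'+b'$, where $a,b,a',b'$ are good and the pairs
$\{a,b\}$ and $\{a',b'\}$ span distinct planes modulo $\ell$. Then $c$
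belongs to $\Sigma_v$ for the two forms $v$ defining these planes, so
$c$ is good. The identities
\begin{align*}
(j+1,1,1)&=(j,1,0)+(1,0,1)=(j,1,1)+(1,0,0),\\
(j+1,1,0)&=(j,1,0)+(1,0,0)=(j+1,1,1)+(0,0,-1)
\end{align*}
now show by induction that $(j,1,0)$ and $(j,1,1)$ are good for all
$j\ge0$. The same holds after any permutation of the coordinates.

In particular $(\ell,1,0)\in\Sigma_{e_1}$, which means that
$\ell G=0$. The kernel of any $v$ in $\F_\ell^3$ is spanned by vectors
having a zero coordinate, and hence by good vectors. Thus $\pi_v$
factors through $v:G^3\to G$. The induced map $G\to Y_v$ is bijective,
because $\pi_v$ is bijective in one of its arguments.
\end{proof}

\subsection{Gluing copies of a variety}
We complete a finite diagram by repeatedly enforcing (D1) and (D2), as
in the chase procedure of database theory \cite{MaMeSa79}, and follow
the effect of each step on a local dimension.

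\begin{proposition}\label{prop: gluing}
Let $G:=\F_\ell^k$, with basis $b_1,\ldots,b_k$. There is a constant
$C_k\ge k$, depending only on $\ell$ and $k$, with the following
property. For every $(N,D)$-representation $V$ over $\K$ there are an
algebraically closed field $\LL\supset\K$ and tuples $\xi_{v,a}$
$(v\in\cP,\ a\in G)$, with coordinates in an extension of $\LL$, such
that:
\begin{enumerate}
\item[(i)] for every $g\in G^3$, the point $(\xi_{v,v(g)})_{v\in\cP}$
is a generic point of $V$ over $\K$;
\item[(ii)] the coordinates of each $\xi_{v,0}$ lie in $\LL$;
\item[(iii)]
$\trdeg_\LL\LL(\xi_{e_1,b_1},\ldots,\xi_{e_1,b_k})\ge kN-C_kD$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cD_0$ be the diagram consisting of one row $o$ and $k$ further
elements $y_1,\ldots,y_k\in Y_{e_1}$. We consider two kinds of steps.
An \emph{extension} takes three elements indexed by a base and adds a
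row through them, all of whose other entries are new. An
\emph{identification} takes two rows as in (D2) and identifies their
entries at $v_3$.

We construct a sequence of steps $\cD_0\to\cD_1\to\cdots$ in rounds.
Each round treats the finitely many instances of (D1) and (D2) that
are present when the round begins. The direct limit is closed, so by
Lemma \ref{lemma: closed} it has the form $\cD(G')$. The linear map
$G\to G'$ sending $b_i$ to $y_i$ induces a morphism
$\cD(G)\to\cD(G')$. Since $\cD(G)$ is finite, this morphism lifts to a
morphism $\varphi:\cD(G)\to\cD_T$ for some $T$, which sends
$b_i\in Y_{e_1}$ to the image of $y_i$. The integer $T$ depends only
on $\ell$ and $k$.

Now let $\LL$ be the algebraic closure of $\K(V)$, and let
$\zeta\in V(\LL)$ be a generic point over $\K$. For a finite diagram
$\cD$, let $Z(\cD)$ be the variety over $\LL$ of all families
$(\xi_y)$, with $\xi_y\in V_{\{v\}}$ for $y\in Y_v$, such that every
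row gives a point of $V$ and the row $o$ gives $\zeta$. This variety
contains the constant family, defined by $\xi_y=\zeta_v$ for
$y\in Y_v$. Let $m(\cD)$ be the local dimension of $Z(\cD)$ at the
constant family. Then $m(\cD_0)=k\,r(e_1)\ge k(N-D)$.

An extension at a base $\{v_1,v_2,v_3\}$ replaces $Z(\cD)$ by the
subvariety of $Z(\cD)\times V$ on which three pairs of blocks agree.
By Lemma \ref{lemma: diagonal}, applied with $\cA=\emptyset$ and
$\cB=\{v_i\}$, this subvariety is defined near the constant family by
$r(v_1)+r(v_2)+r(v_3)\le3N+3D$ equations. As $\dim V\ge3N-D$, the
number $m(\cD)$ decreases by at most $4D$.

An identification replaces $Z(\cD)$ by the subvariety on which two
blocks agree. By Lemma \ref{lemma: diagonal} with $\cA=\{v_1,v_2\}$
and $\cB=\{v_1,v_2,v_3\}$, this subvariety is defined near the
constant family by at most $2D$ equations. We conclude that
$$m(\cD_T)\ge kN-(k+4T)D.$$

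Choose an irreducible component of $Z(\cD_T)$ of dimension $m(\cD_T)$
through the constant family, and let $(\xi_y)$ be a generic point of
this component over $\LL$. A polynomial over $\K$ that vanishes at a
row of $(\xi_y)$ also vanishes at the corresponding row of the
constant family, which is $\zeta$. Hence every row of $(\xi_y)$ is a
generic point of $V$ over $\K$.

In particular, the entries created by an extension have transcendence
degree at most $r(\cP)-r(\{v_1,v_2,v_3\})\le2D$ over the three entries
from which the extension starts. Adjoining the entries in their order
of creation, we obtain
$$m(\cD_T)\le\trdeg_\LL\LL(\xi_{y_1},\ldots,\xi_{y_k})+2TD.$$
The pullback of $(\xi_y)$ along $\varphi$ therefore satisfies
(i)--(iii), with $C_k:=k+6T$.
\end{proof}

The case $k=1$ gives a characteristic-dependent inequality for
subspaces, of the kind obtained in \cite{BlKlLu11,DoFrZe15}. This is
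the only point in the proof of Theorem \ref{th: main} where we use
that the characteristic is not $\ell$.

\begin{corollary}\label{coro: linear}
Let $(U_v)_{v\in\cP}$ be subspaces of a finite-dimensional vector
space $U$ over a field of characteristic different from $\ell$. If
$|\dim\sum_{v\in\cA}U_v-N\rho(\cA)|\le D$ for all $\cA\subset\cP$,
then $N\le(C_1+2)D$.
\end{corollary}
\begin{proof}
We may assume that the field is algebraically closed. The image $V$ of
the restriction map $U^*\to\prod_vU_v^*$ is a linear
$(N,D)$-representation. Apply Proposition \ref{prop: gluing} with
$k=1$, and consider
$$\sum_{e_1(g)=1}(\xi_{v,v(g)})_{v\in\cP}
-\sum_{e_1(g)=0}(\xi_{v,v(g)})_{v\in\cP}.$$
This is a point of $V$, because $V$ is linear. Its block at
$v\ne e_1$ is zero, since $v$ takes each value $\ell$ times on each of
the two planes. Its block at $e_1$ is
$\ell^2(\xi_{e_1,1}-\xi_{e_1,0})$.

The vectors of $V$ supported on the block $e_1$ form a subspace of
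dimension $r(\cP)-r(\cP\setminus\{e_1\})\le2D$. Since $\ell$ is
invertible, $\xi_{e_1,1}$ has transcendence degree at most $2D$ over
$\LL$. By (iii), we have $N-C_1D\le2D$.
\end{proof}

\section{The characteristic of an approximate representation}
\label{section: main}

We now prove Theorem \ref{th: main}. In characteristic zero, the
differentials of the blocks span subspaces of $\Omega_{\K(V)/\K}$ with
rank function $r$, so Corollary \ref{coro: linear} applies. For the
rest of this section, $\K$ has characteristic $p>0$ with $p\ne\ell$.

\begin{remark}\label{rem: jacobian}
By Lemma \ref{lemma: degree} with $w=1$ and $\cB=\cP$, the
differentials of the blocks in $\cA$ span a space of dimension between
$r(\cA)-\log_p\delta$ and $r(\cA)$. Corollary \ref{coro: linear} then
gives $N\le(C_1+2)(D+\log_p\delta)$. This is vacuous when
$\delta\ge p^N$, and our task is to make the coefficient of
$\log_p\delta$ arbitrarily small.
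\end{remark}

\subsection{Subspaces attached to inseparable extensions}
Let $K$ be a finitely generated extension of a perfect field $\LL$ of
characteristic $p$, and let $F$ be a field with
$K^{p^w}\subset F\subset K$ for some $w$. For a field
$F\subset E\subset K$, define
$$\Gamma(E):=\ker(\Omega_F\otimes_FK\to\Omega_E\otimes_EK).$$
These subspaces increase with $E$. The source and the target of the
map have the same dimension, so
\begin{equation}\label{eq: dimension Gamma}
\dim\Gamma(E)=\dim\Omega_{E/F}=\log_p[E:FE^p].
\end{equation}
For subfields $E_1,E_2$ of $K$ containing $E$, put
$$I(E_1;E_2\mid E):=\log_p[E_2:E]-\log_p[E_1E_2:E_1]\ge0.$$
This analogue of conditional mutual information bounds the
intersection of the corresponding subspaces.

\begin{lemma}\label{lemma: intersection}
With the notation above,
$$\dim\big(\Gamma(E_1)\cap\Gamma(E_2)\big)-\dim\Gamma(E)\le
I(E_1;E_2\mid E).$$
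\end{lemma}
\begin{proof}
We argue by induction on $[E_2:E]$. The case $E_2=E$ is trivial.

Suppose that $E_2=E(a^{1/p})$ has degree $p$ over $E$. The kernel of
$\Omega_E\otimes K\to\Omega_{E_2}\otimes K$ is spanned by $da$, so
$\Gamma(E_2)$ is the preimage of this line in $\Omega_F\otimes K$. In
particular, the left-hand side is at most $1$. If $a^{1/p}\in E_1$,
then the right-hand side equals $1$. Otherwise $da$ is nonzero in
$\Omega_{E_1}$, and hence $\Gamma(E_1)\cap\Gamma(E_2)=\Gamma(E)$.

In the remaining case, choose a field $E'$ strictly between $E$ and
$E_2$. The natural map
$$\big(\Gamma(E_1)\cap\Gamma(E_2)\big)/\Gamma(E)\longrightarrow
\big(\Gamma(E_1E')\cap\Gamma(E_2)\big)/\Gamma(E')$$
has kernel $(\Gamma(E_1)\cap\Gamma(E'))/\Gamma(E)$. By induction, the
dimension of its source is at most
$I(E_1;E'\mid E)+I(E_1E';E_2\mid E')=I(E_1;E_2\mid E)$.
\end{proof}

\subsection{A polymatroid of field degrees}
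Let $V$ be an $(N,D)$-representation of degree $\delta$. Fix an
integer $\kappa\ge\ell$ and set
$$k:=4\kappa,\qquad t:=\kappa^2,\qquad w:=\ell^kt,\qquad
\theta:=2wD+\log_p\delta.$$
Apply Proposition \ref{prop: gluing} to $G:=\F_\ell^k$, with basis
$B:=\{b_1,\ldots,b_k\}$. For $a\in G$, write
$$x_a:=\xi_{e_1,a},\qquad y_a:=\xi_{e_2,a},\qquad
z_a:=\xi_{e_1-e_2,a},$$
and let $K$ be the field generated over $\LL$ by all these tuples. For
$A\subset G$ we write $x_A:=(x_a)_{a\in A}$.

Taking $g=(a+b,a,0)$ in Proposition \ref{prop: gluing}(i), we see that
each triple $(x_{a+b},y_a,z_b)$ is a generic point of
$V_{\{e_1,e_2,e_1-e_2\}}$ over $\K$. A \emph{move} adjoins one member
of such a triple to a field that contains $\LL$ and the other two
members. Moves have the following properties.
\begin{enumerate}
\item[(M1)] A move raises the transcendence degree by at most $2D$.
\item[(M2)] A move applied to a field containing $K^{p^w}$ produces an
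extension of degree at most $p^\theta$. The same holds if the three
members of the triple are replaced by their $p^t$th powers.
\item[(M3)] The tuple $x_{a+b}$ is reached from $x_a$ and $x_b$ in
three moves.
\end{enumerate}
Indeed, (M1) follows from \eqref{eq: approximate representation}, and
(M2) follows from Lemma \ref{lemma: degree} and its image under the
$t$th power of the Frobenius map. For (M3) we use in turn the triples
$(x_a,y_a,z_0)$, $(x_b,y_0,z_b)$ and $(x_{a+b},y_a,z_b)$, recalling
that $y_0$ and $z_0$ are defined over $\LL$.

It follows that, if $A$ spans a subspace of dimension $j$, then all
the tuples $x_a,y_a,z_a$ indexed by that subspace are reached from
$x_A$ in at most $3\ell^j$ moves. For a change of basis, Lupanov's
argument \cite{Lupanov56} gives a much better bound. Put
$$\lambda:=\lfloor\log_\ell k\rfloor,\qquad\Lambda:=12k^2/\lambda.$$

\begin{lemma}\label{lemma: lupanov}
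If $A$ is a basis of $G$ and $A'\subset G$ has at most $k$ elements,
then $x_{A'}$ is reached from $x_A$ in at most $\Lambda$ moves.
\end{lemma}
\begin{proof}
Split $A$ into $\lceil k/\lambda\rceil\le2k/\lambda$ groups of at most
$\lambda$ vectors. The span of each group has at most $k$ elements,
and these can be listed with one addition each. Every vector of $A'$
is a sum of one element from each span. Thus
$2k\lceil k/\lambda\rceil\le4k^2/\lambda$ additions suffice, and we
conclude by (M3).
\end{proof}

Let $F:=K^{p^w}(x_B^{p^t})$. For $A\subset G$, define
$$F_A:=F(x_A),\qquad h(A):=\log_p[F_A:F],\qquad
\gamma(A):=\dim\Gamma(F_A).$$
The function $h$ is a polymatroid. The space $\Omega_{F_A/F}$ is
spanned by the differentials of the coordinates of $x_A$. Hence, by
\eqref{eq: dimension Gamma}, the function $\gamma$ is subadditive and
satisfies
\begin{equation}\label{eq: upper bound gamma}
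\gamma(A)\le\trdeg_\LL\LL(x_A)\le|A|(N+D).
\end{equation}
All errors below will be measured in terms of
\begin{equation}\label{eq: sigma}
\sigma:=C_kD+\frac{\Lambda+3}{t}\,\theta.
\end{equation}

\begin{proposition}\label{prop: estimates}
Let $A\subset G$ be linearly independent. Then
$$h(A)\le t(|A|N+\sigma)\quad\text{and}\quad
\gamma(A)\ge|A|N-3\sigma.$$
If $A$ is a basis, then also $h(A)\ge t(kN-\sigma)$.
\end{proposition}
\begin{proof}
The field $F$ contains $x_B^{p^t}$. By Lemma \ref{lemma: lupanov} and
(M2), applied to $p^t$th powers, we have
$[F(x_A^{p^t}):F]\le p^{\Lambda\theta}$. By \eqref{eq: tower} and
\eqref{eq: dimension Gamma}, we have
$[F_A:F(x_A^{p^t})]\le p^{t\gamma(A)}$. Therefore
\begin{equation}\label{eq: h and gamma}
h(A)\le t\gamma(A)+\Lambda\theta.
\end{equation}
Together with \eqref{eq: upper bound gamma} and $C_k\ge k$, this
proves the first inequality.

Next we prove the lower bound for bases. Put
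$E_j:=K^{p^w}(x_B^{p^j})$, so that $E_0=F_B$, $E_t=F$ and
$E_w=K^{p^w}$. By Proposition \ref{prop: gluing}(iii),
$m:=\trdeg_\LL K\ge kN-C_kD$. Since $K$ is reached from $E_0$ in at
most $3\ell^k$ moves,
$$\log_p[E_0:E_w]=wm-\log_p[K:E_0]\ge wm-3\ell^k\theta.$$
By \eqref{eq: tower}, the degrees $[E_j:E_{j+1}]$ do not increase with
$j$. Hence
$$h(B)=\log_p[E_0:E_t]\ge\frac tw(wm-3\ell^k\theta)
\ge t(kN-C_kD)-3\theta.$$
For an arbitrary basis $A$, the tuple $x_B$ is reached from $x_A$ in
at most $\Lambda$ moves. Thus
$h(A)\ge h(B)-\Lambda\theta\ge t(kN-\sigma)$.

By \eqref{eq: h and gamma}, it follows that $\gamma\ge kN-2\sigma$ on
bases. Finally, complete an independent set $A$ to a basis.
Subadditivity and \eqref{eq: upper bound gamma} give
$$\gamma(A)\ge kN-2\sigma-(k-|A|)(N+D)\ge|A|N-3\sigma,$$
as claimed.
\end{proof}

\subsection{Extraction of a linear representation}
The following result replaces $V$ by a linear representation whose
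error is of order $\sigma$.

\begin{proposition}\label{prop: linearization}
There are subspaces $(U_v)_{v\in\cP}$ of a finite-dimensional
$K$-vector space such that
$$\Big|\dim\sum_{v\in\cA}U_v-N\rho(\cA)\Big|\le c_\ell\,\sigma
\quad\text{for all }\cA\subset\cP,$$
where $c_\ell$ depends only on $\ell$.
\end{proposition}
\begin{proof}
Let $(a_1,\ldots,a_k)$ be a uniformly random ordered basis of $G$. Let
$\alpha_j$ be the expected value of $h(\{a_1,\ldots,a_j\})$, and put
$\beta_j:=\alpha_{j+1}-\alpha_j$. The vectors $a_i$ are exchangeable
and $h$ is submodular, so $\beta_0\ge\cdots\ge\beta_{k-1}$.
Proposition \ref{prop: estimates} gives
$$\kappa\beta_\kappa\le\alpha_\kappa\le t(\kappa N+\sigma),\qquad
\kappa\beta_{3\kappa}\ge\alpha_{4\kappa}-\alpha_{3\kappa}\ge
t(\kappa N-2\sigma).$$
Since $t=\kappa^2$, we obtain
$\beta_\kappa-\beta_{3\kappa}\le3\kappa\sigma$. The left-hand side is
a sum of $\kappa$ differences of the form $\beta_j-\beta_{j+2}$. Hence
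there is an index $j\le3\kappa-2$ with
\begin{equation}\label{eq: second difference}
\beta_j-\beta_{j+2}\le3\sigma.
\end{equation}

Put $S:=\{a_1,\ldots,a_j\}$ and $a_v:=v(a_{j+1},a_{j+2},a_{j+3})$ for
$v\in\cP$. For $\cA\subset\cP$, write $a_\cA:=\{a_v:v\in\cA\}$. If
$\cB=\{v_1,v_2,v_3\}$ is a base of $\cP$, then the sequence
$(a_1,\ldots,a_j,a_{v_1},a_{v_2},a_{v_3})$ has the same distribution
as $(a_1,\ldots,a_{j+3})$. Therefore the nonnegative random variable
$$J(\cB):=\sum_{v\in\cB}h(\{a_v\}\mid S)-h(a_\cB\mid S)$$
has expected value $2\beta_j-\beta_{j+1}-\beta_{j+2}$, which is at
most $6\sigma$ by \eqref{eq: second difference}. Summing over the
bases of $\cP$, we may fix $(a_1,\ldots,a_k)$ so that
$$J(\cB)\le6|\cP|^3\sigma\quad\text{for every base }\cB.$$

Define
$$U_v:=\Gamma(F_{S\cup\{a_v\}})/\Gamma(F_S)\subset
(\Omega_F\otimes_FK)/\Gamma(F_S),$$
and write $U_\cA:=\sum_{v\in\cA}U_v$.

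We first bound $\dim U_\cA$ from above. The tuples indexed by $a_\cA$
are reached in at most $3\ell^3$ moves from those indexed by a maximal
independent subset of $a_\cA$. By (M1) and
\eqref{eq: upper bound gamma},
$$\gamma(S\cup a_\cA)\le(j+\rho(\cA))(N+D)+6\ell^3D.$$
Since $\gamma(S)\ge jN-3\sigma$ and $kD\le\sigma$, we deduce that
\begin{equation}\label{eq: upper bound U}
\dim U_\cA\le\gamma(S\cup a_\cA)-\gamma(S)\le
N\rho(\cA)+(4+6\ell^3)\sigma.
\end{equation}

For the lower bound, Proposition \ref{prop: estimates} and
\eqref{eq: upper bound gamma} give
$$\dim U_v\ge(j+1)N-3\sigma-j(N+D)\ge N-4\sigma.$$
Let $\cB=\{v_1,v_2,v_3\}$ be a base and put
$F_i:=F_{S\cup\{a_{v_i}\}}$. Lemma \ref{lemma: intersection} shows
that
\begin{align*}
\dim(U_{v_1}\cap U_{v_2})&\le I(F_1;F_2\mid F_S),\\
\dim\big((U_{v_1}+U_{v_2})\cap U_{v_3}\big)&\le I(F_1F_2;F_3\mid F_S).
\end{align*}
The two right-hand sides add up to $J(\cB)$. Thus
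\begin{equation}\label{eq: lower bound U}
\dim U_\cB\ge3N-(12+6|\cP|^3)\sigma.
\end{equation}
For an arbitrary $\cA$, choose a base $\cB$ that contains $\rho(\cA)$
points of $\cA$. Then
$\dim U_\cA\ge\dim U_\cB-\dim U_{\cB\setminus\cA}$. By
\eqref{eq: upper bound U} and \eqref{eq: lower bound U}, the
proposition holds with $c_\ell:=16+6\ell^3+6|\cP|^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: main}]
The field $K$ has characteristic $p\ne\ell$. By Proposition
\ref{prop: linearization} and Corollary \ref{coro: linear}, we have
$N\le c\,\sigma$, where $c:=(C_1+2)c_\ell$ depends only on $\ell$. In
view of \eqref{eq: sigma}, this reads
$$N\le c\,\big(C_k+2\ell^k(\Lambda+3)\big)D
+c\,\bigg(\frac{192}{\lambda}+\frac3{\kappa^2}\bigg)\log_p\delta.$$
The coefficient of $\log_p\delta$ tends to $0$ as $\kappa\to\infty$,
and $\log_p\delta\le\ln\delta/\ln2$. It suffices to choose $\kappa$
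large enough in terms of $\ell$ and $\eta$.
\end{proof}

\section{Quantitative entropic approximation by polynomial maps}
\label{section: entropy}

\subsection{Entropy and transcendence degree}
In place of the Lang--Weil estimate we use the method of
multiplicities. Write $\operatorname{mult}_xQ$ for the order of
vanishing of a polynomial $Q$ at a point $x$. The multiplicity version
of the Schwartz--Zippel lemma \cite{DvKoSaSu13} states that every
nonzero $Q\in\F_q[X_1,\ldots,X_s]$ satisfies
\begin{equation}\label{eq: multiplicities}
\sum_{x\in\F_q^s}\operatorname{mult}_xQ\le q^{s-1}\deg Q.
\end{equation}

\begin{proposition}\label{prop: fibers}
Let $f=(f_1,\ldots,f_m)$, with $m\ge1$, be algebraically independent
polynomials of $\F_q[X_1,\ldots,X_s]$ of degree at most $d$. Let
$P(y)$ be the probability that $f(x)=y$, for $x$ uniform in $\F_q^s$.
Then
$$\sum_{y\in\F_q^m}P(y)^{1+1/m}\le\frac dq.$$
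\end{proposition}
\begin{proof}
Fix $0<\tau<1$. For a positive integer $T$, put
$M_y:=\lceil\tau TP(y)^{1/m}\rceil$. Requiring a polynomial in $m$
variables to vanish to order at least $M_y$ at every $y\in\F_q^m$
imposes
$$\sum_y\binom{M_y+m-1}{m}=(\tau^m+o(1))\frac{T^m}{m!}$$
linear conditions, as $T\to\infty$. The polynomials of degree at most
$T$ form a space of dimension at least $T^m/m!$. Hence, for large $T$,
some nonzero polynomial $Q$ of degree at most $T$ satisfies all the
conditions.

By algebraic independence, $Q(f)\ne0$. Its degree is at most $dT$, and
it vanishes to order at least $M_{f(x)}$ at each $x\in\F_q^s$. By
\eqref{eq: multiplicities},
$$\tau T\sum_yP(y)^{1+1/m}\le\sum_yP(y)M_y\le\frac{dT}{q}.$$
We divide by $T$ and let $\tau$ tend to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: entropy}]
Let $m:=r(\cA)$. The case $m=0$ is trivial. By
\eqref{eq: degree of image} and \eqref{eq: rational points}, the
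random vector $(f_i(x))_{i\in\cA}$ takes at most $(dq)^m$ values. Its
entropy is therefore at most $m\ln(dq)$.

For the lower bound, we may replace $\cA$ by a maximal independent
subset. If $H$ denotes the entropy of the resulting vector, then
Jensen's inequality and Proposition \ref{prop: fibers} give
$$e^{-H/m}=\exp\Big(\sum_yP(y)\ln P(y)^{1/m}\Big)\le
\sum_yP(y)^{1+1/m}\le\frac dq.$$
Hence $H\ge m\ln(q/d)$.
\end{proof}

If $\F_q$ has a subfield with $d$ elements, then the polynomials
$X_i^d-X_i$ for $1\le i\le m$ have entropy exactly $m\ln(q/d)$. Thus
equality can occur in Theorem \ref{th: entropy}. The next example
shows that the choice of distribution matters.

\begin{example}[The uniform distribution needs exponentially large
fields]\label{ex: uniform distribution}
Consider the $2m+1$ polynomials $T$, $TZ_i$ and $TZ_i^2-Z_i$, for
$1\le i\le m$. The closure of their image is
$$V=\{(t,x,y):ty_i=x_i^2-x_i\text{ for }1\le i\le m\}.$$
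Indeed, the image contains the part where $t\ne0$. The part where
$t=0$ has dimension $m$, whereas every component of $V$ has dimension
at least $m+1$.

The variety $V$ has $(q-1)q^m$ rational points with $t\ne0$, and
$(2q)^m$ with $t=0$. At the latter, $x\in\{0,1\}^m$. Consequently, for
$q\le2^m/m$, the uniform distribution on $V(\F_q)$ satisfies
$$\frac{H(x)}{\ln q}\le\frac{(m+1)\ln2}{\ln q}+1,$$
although the coordinates $x$ have rank $m$. For the distribution of
Theorem \ref{th: entropy}, the same quantity is at least
$m(1-\ln2/\ln q)$.
\end{example}

\subsection{Approximations of bounded degree}
By Theorem \ref{th: entropy}, a matroid represented by polynomials
over a finite field is approximated by polynomial maps of one fixed
degree over the extensions of that field. We now show that a
projective plane has no such approximation in the wrong
characteristic, even if blocks of any length are allowed.

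\begin{corollary}\label{coro: entropy}
For every prime $\ell$ and every $d\ge2$ there exist $\varepsilon>0$
and $q_0$ with the following property. Let $q\ge q_0$ be a prime power
not divisible by $\ell$. For each $v\in\cP_\ell$, let $f_v$ be a tuple
of polynomials of $\F_q[X_1,\ldots,X_s]$ of degree at most $d$. Then
for every $N>0$ there is a set $\cA\subset\cP_\ell$ such that
$$\bigg|\frac{H(f_v(x):v\in\cA)}{\ln q}-N\rho(\cA)\bigg|>\varepsilon N,$$
where $x$ is uniform in $\F_q^s$.
\end{corollary}
\begin{proof}
Put $\eta:=1/(16\ln d)$, $C:=C(\ell,\eta)$, $\varepsilon:=1/(5C)$ and
$q_0:=d^{40C}$. Suppose that no such set $\cA$ exists, and let $V$ be
the closure of the image of $(f_v)_{v}$. By Theorem
\ref{th: entropy}, we have $\dim V\le8N$, and $V$ is an
$(N,D)$-representation with
$$D:=\varepsilon N+8N\frac{\ln d}{\ln q}\le\frac{2N}{5C}.$$
By \eqref{eq: degree of image}, $\eta\ln\deg V\le N/2$. Theorem
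\ref{th: main} now gives $N\le9N/10$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: coding}]
Let $\cE$ be the disjoint union of $\cP_2$ and $\cP_3$. Let $c$ be a
code of length $M$, and let the messages $z$ be uniformly distributed.
Put $h(\cA):=H(z_\cA\mid c(z))/\ln q$. Given $c(z)$, the messages
indexed by a subset of one of the planes determine those indexed by
its span. Hence
\begin{equation}\label{eq: code upper bound}
h(\cA)\le N\rho(\cA)\quad\text{for }\cA\subset\cP_\ell,\ \ell\in\{2,3\}.
\end{equation}
In particular $20N-M\le h(\cE)\le6N$, so that $M\ge14N$.

Conversely, for $\ell\in\{2,3\}$, embed the set $\F_q^N$ in an
$\F_\ell$-vector space $G$ with $|G|<\ell q^N$. Transmit the class of
$(z_v)_{v\in\cP_\ell}$ modulo the subspace $\{(v(g))_v:g\in G^3\}$.
This class determines the value of the linear relation attached to any
three collinear points, so decoding is possible. The two classes
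together take fewer than $2^43^{10}q^{14N}\le q^{14N+20}$ values. This
proves the first assertion.

For the second, we may assume that $d\ge2$. Put $\eta:=1/(40\ln d)$,
let $C$ be the larger of $C(2,\eta)$ and $C(3,\eta)$, and set
$\varepsilon:=1/(5C)$ and $q_0:=d^{200C}$. Suppose that $q\ge q_0$,
that $c$ is given by polynomials of degree at most $d$, and that
$M\le(14+\varepsilon)N$. Choose $\ell\in\{2,3\}$ not dividing $q$.

We have $h(\cE)\ge(6-\varepsilon)N$, and the other plane contributes
at most $3N$. Hence $h(\cP_\ell)\ge(3-\varepsilon)N$. Any
$\cA\subset\cP_\ell$ spans the plane after $3-\rho(\cA)$ points are
added, so
\begin{equation}\label{eq: code lower bound}
h(\cA)\ge N\rho(\cA)-\varepsilon N\quad\text{for }\cA\subset\cP_\ell.
\end{equation}

Let $Z=(Z_v)_{v\in\cE}$ be the $20N$ variables, and let $\K$ be the
algebraic closure of $\F_q(c(Z))$ inside an algebraic closure of
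$\F_q(Z)$. Let $W$ be the irreducible variety over $\K$ with generic
point $Z$. Choose a transcendence basis $c_1,\ldots,c_m$ among the
coordinates of $c$. Then $W$ has dimension $20N-m$ and lies in the
generic fiber of $(c_1,\ldots,c_m)$, which has the same dimension.
Thus $W$ is a component of this fiber, and $\deg W\le d^{20N}$.

Let $V:=W_{\cP_\ell}$. Then $\eta\ln\deg V\le N/2$, and
$$\dim V_\cA=\trdeg_{\F_q}\F_q(c(Z),Z_\cA)-\trdeg_{\F_q}\F_q(c(Z)).$$
By Theorem \ref{th: entropy}, this number differs from $h(\cA)$ by at
most $40N\ln d/\ln q\le\varepsilon N$. In view of
\eqref{eq: code upper bound} and \eqref{eq: code lower bound}, $V$ is
an $(N,2\varepsilon N)$-representation. Theorem \ref{th: main} gives
$N\le2N/5+N/2$, a contradiction.
\end{proof}

\section{Conclusions}

We proved that an approximate algebraic representation of the
projective plane over $\F_\ell$, in any characteristic other than
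$\ell$, satisfies
$$N\le C(\ell,\eta)\,D+\eta\ln\delta\quad\text{for every }\eta>0.$$
We also showed that the normalized entropy of a polynomial map of
degree at most $d$ approximates its rank with relative error at most
$\ln d/\ln q$, in every dimension. It follows that polynomial encoders
of bounded degree over large fields do not suffice for index coding.

Two questions remain open. The first is whether the term
$\eta\ln\delta$ can be removed. Our constant $C(\ell,\eta)$ is
computable, but it grows very rapidly as $\eta\to0$, and we do not
exclude arbitrarily good approximations by varieties of
superexponential degree. The second is whether Theorem
\ref{th: coding} also holds for the finitely many fields with fewer
than $q_0$ elements.

\end{document}
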